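\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\CUT{\operatorname{CUT}}
\newcommand\Pf{\operatorname{Pf}}
\newcommand\Si{\operatorname{Si}}
\renewcommand\d{\,\mathrm{d}}

\title{Manhattan Metric Transforms in Fixed Dimension\\ via the Circular Orthogonal Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alman, Chu, Miller, Narayanan, Sellke and Song showed that a function which transforms Manhattan distances to squared Euclidean distances also transforms them to Manhattan distances. Their argument uses the hypothesis in every dimension, even for points on a line. We ask whether a finite dimension is enough, and show that it is. The new tool is a random cut of the line whose boundary points repel like the eigenvalues of a real symmetric random matrix. We prove:
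\begin{enumerate}
\item A function that transforms $\ell_1^{2d}$ to squared Euclidean distances transforms $\ell_1^d$ to Manhattan distances. For no $d$ can $2d$ be replaced by $d$. For embeddings whose cuts are products of one-dimensional cuts, $2d$ is optimal.
\item Every normalized Manhattan kernel that is positive definite in dimension $2d$ has exactly unbiased one-bit random features in dimension $d$.
\item For $d\ge2$, a smooth function that is not a polynomial near $0$ transforms a small cube of $\ell_1^d$ to Manhattan distances if and only if its first $d$ derivatives at $0$ have signs $+,-,+,\dots$. For this local problem, the dimension needed in the hypothesis is exactly $d+1$.
\end{enumerate}
\end{abstract}

\section{Introduction}

This paper brings a tool from random matrix theory to the study of metric transforms. Place random points on a cycle according to the discrete circular orthogonal ensemble, and color the arcs between them alternately $+1$ and $-1$. We show that every radial positive definite function on the Manhattan \emph{plane} is a mixture of the limiting correlation functions of these \emph{one-dimensional} colorings. Two dimensions of positive definiteness can therefore be exchanged for one dimension of cuts.

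Section~\ref{sec:metric} applies this exchange to metric transforms, and Section~\ref{sec:kernel} applies it to kernels. Section~\ref{sec:local} classifies the smooth transforms of small cubes, where the exchange is cheaper. Section~\ref{sec:tech} explains the methods and their sources.

\subsection{Metric Transforms in Fixed Dimension}\label{sec:metric}

Write $\ell_1^d$ for $\R^d$ with the Manhattan distance. Throughout, $f:\R_{\ge0}\to\R_{\ge0}$ satisfies $f(0)=0$.

\begin{definition}[Metric transform]
Let $X\subseteq\ell_1^d$. We say $f$ \emph{transforms $X$ to Manhattan} if each finite $S\subseteq X$ has a map $F:S\to\ell_1$ with $\|F(x)-F(y)\|_1=f(\|x-y\|_1)$ for all $x,y\in S$. Using $F:S\to\ell_2$ and $\|F(x)-F(y)\|_2^2$ instead defines when $f$ \emph{transforms $X$ to squared Euclidean}.
\end{definition}

The first property implies the second. For general metrics the two kinds of embeddability are far apart: one is NP-hard to test, while the other is an eigenvalue condition~\cite{dl}. This makes the following theorem surprising. It completed work of Schoenberg~\cite{s38} and Assouad~\cite{a80}.

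\begin{theorem}[Alman, Chu, Miller, Narayanan, Sellke and Song~\cite{acm}]\label{thm:acm}
A function transforms every $\ell_1^d$ to squared Euclidean if and only if it transforms every $\ell_1^d$ to Manhattan. These are exactly the Bernstein functions.
\end{theorem}

The proof places the given points at corners of a hyperrectangle. There the eigenvectors of the transformed distance matrix are $\pm1$ valued, so they define cuts. However, $n$ collinear points need a hyperrectangle of dimension $n-1$. If the hypothesis holds only in some fixed dimension, the method does not even embed the line.

Many functions satisfy the hypothesis in a fixed dimension without being Bernstein. For example, the sine integral $\Si(t)=\int_0^t\frac{\sin s}{s}\d s$ is not monotone, yet it transforms $\ell_1^2$ to squared Euclidean~\cite{cks}. We have not found the following question in the literature.

\begin{question}\label{q}
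Given $d$, is there a finite $D$ such that every function transforming $\ell_1^D$ to squared Euclidean transforms $\ell_1^d$ to Manhattan? Can one take $D=d$?
\end{question}

\subsubsection{Main Result}

The answers are yes and no, respectively. Our embeddings use cuts of a special form.

\begin{definition}[Cuts and checkerboards]
The \emph{cut} of a $\pm1$ valued function $\sigma$ is $\delta_\sigma(x,y)=\frac12(1-\sigma(x)\sigma(y))$. A \emph{checkerboard} is a function $\sigma(x)=\sigma_1(x_1)\cdots\sigma_d(x_d)$ with each $\sigma_j:\R\to\{\pm1\}$. We say $f$ transforms $X$ to Manhattan \emph{by checkerboards} if, on each finite subset of $X$, $f(\|x-y\|_1)$ is a nonnegative combination of cuts of checkerboards.
\end{definition}

These are also the cuts that the method of~\cite{acm} produces, when the hyperrectangle is built from coordinate thresholds.

\begin{theorem}[Main result, doubling the dimension suffices]\label{thm:main}
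Let $d\ge1$. If $f$ transforms $\ell_1^{2d}$ to squared Euclidean, then $f$ transforms $\ell_1^d$ to Manhattan, and does so by checkerboards. The same holds with $\Z^{2d}$ and $\Z^d$ in place of $\ell_1^{2d}$ and $\ell_1^d$.
\end{theorem}

No regularity of $f$ is assumed. Applying the theorem for every $d$ recovers the equivalence in Theorem~\ref{thm:acm}.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are bounded real analytic functions $f_1,f_2,\dots$ such that $f_D$ transforms $\ell_1^D$ to squared Euclidean and, for all $d\ge1$ and $\epsilon>0$:
\begin{enumerate}
\item $f_d$ does not transform $[0,\epsilon]^d$ to Manhattan;
\item $f_{2d-1}$ does not transform $[0,\epsilon]^d$ to Manhattan by checkerboards.
\end{enumerate}
\end{theorem}

For checkerboards, the least $D$ in Question~\ref{q} is thus exactly $2d$. For arbitrary cuts it lies between $d+1$ and $2d$. In particular it equals $2$ for the line. We do not determine its exact value for $d\ge2$.

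\subsection{Kernel Methods}\label{sec:kernel}

A function $k:\R_{\ge0}\to\R$ is \emph{positive definite on $X\subseteq\ell_1^d$} if the matrix $k(\|x-y\|_1)$ is positive semidefinite on each finite subset of $X$. An \emph{unbiased one-bit feature} for $k$ is a random $\pm1$ valued function $\sigma$ with
\begin{equation}\label{eq:onebit}
\E[\sigma(x)\sigma(y)]=k(\|x-y\|_1).
\end{equation}
Equivalently, $\sigma$ is a one-bit locality sensitive hash~\cite{c02} with collision probability $(1+k)/2$. Taking signs of random Fourier features changes the kernel~\cite{rl09}. Random binning~\cite{rr07}, followed by a random sign for each bin, achieves Eq.~\eqref{eq:onebit} for the Laplace kernel. By mixing, it handles all normalized completely monotone kernels. These are the kernels that are positive definite in every dimension~\cite{acm}.

\subsubsection{Main Result}

\begin{theorem}[Unbiased one-bit features]\label{thm:kernel}
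Let $k$ be positive definite on $\ell_1^{2d}$ with $k(0)=1$. For each finite $S\subset\R^d$, there is a random checkerboard $\sigma$ satisfying Eq.~\eqref{eq:onebit} for all $x,y\in S$.
\end{theorem}

This includes kernels with negative values, which random binning cannot produce. Positive definiteness on $\ell_1^d$ is not enough, as $k=1-f_d$ shows.

\subsection{Small Cubes}\label{sec:local}

Both lower bounds in Theorem~\ref{thm:lower} already hold for smooth functions on arbitrarily small cubes. In that setting we can say exactly which functions work.

\subsubsection{Main Result}

\begin{theorem}[Classification of smooth local transforms]\label{thm:local}
Let $d\ge2$, and let $f$ be of class $C^{2d}$ on some interval $[0,\eta]$. The following are equivalent:
\begin{enumerate}
\item $f$ transforms $[0,\epsilon]^d$ to Manhattan for some $\epsilon>0$.
\item For some $p\in\{0,\dots,d\}$ we have $(-1)^{j-1}f^{(j)}(0)>0$ for $1\le j\le p$, and either $p=d$ or $f$ agrees near $0$ with a polynomial of degree at most $p$.
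\end{enumerate}
Both hold if $f$ transforms some cube $[0,\epsilon']^{d+1}$ to squared Euclidean.
\end{theorem}

By Theorem~\ref{thm:lower}, the dimension $d+1$ is optimal here. The two theorems also show that checkerboards miss some embeddings. For $d\ge2$, the function $f_{2d-1}$ transforms a small $d$-cube to Manhattan, but not by checkerboards.

\section{Technique Overview}\label{sec:tech}

\subsection{Key Lemma}

For $\alpha\in(0,\pi)$ and an integer $n\ge0$, define
\[
\kappa_\alpha(n)=1-\frac2\pi\int_0^\alpha\frac{\sin n\phi}{\sin\phi}\d\phi .
\]

\begin{lemma}[Cuts from the circular orthogonal ensemble]\label{lem:key}
For each $\alpha\in(0,\pi)$ and finite $S\subset\Z$, there is a random $\sigma:S\to\{\pm1\}$ with $\E[\sigma(x)\sigma(y)]=\kappa_\alpha(|x-y|)$.
\end{lemma}

To build $\sigma$, choose an even number $N\approx\alpha L/\pi$ of the $L$-th roots of unity, with probability proportional to the product of their pairwise distances. Change sign at each chosen root, and let $L\to\infty$.

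\paragraph{Warm-up: the line.}
Let $k$ be positive definite on $\Z^2$ and exponentially decaying, with $k(0)=1$. Its Fourier series $\hat k(\phi,\psi)=\sum_{a,b}k(|a|+|b|)e^{i(a\phi+b\psi)}$ is nonnegative. We will see that
\begin{equation}\label{eq:warm}
k(n)=\int_0^\pi\kappa_\alpha(n)\,\hat k(\alpha,\alpha)\,\frac{\sin\alpha}2\d\alpha .
\end{equation}
So we can sample $\alpha$ from the diagonal of the two-dimensional spectrum, and then sample $\sigma$ from Lemma~\ref{lem:key}. As in~\cite{acm}, eigenvalues become weights of cuts. Here they are eigenvalues of the kernel in twice the dimension.

\paragraph{Related Work.}
Cambanis, Keener and Simons~\cite{cks} showed that the continuous positive definite functions on $\ell_1^D$ are the scale mixtures of a single generator; see also Gneiting~\cite{g98}. Our $f_D$ come from these generators, and we verify the properties we need directly. Fourier series with $\ell_1$-radial coefficients were studied by Berens and Xu~\cite{bx96}. The biorthogonality behind Eq.~\eqref{eq:warm} is a two-dimensional form of one found by Buhmann, J\"ager and Xu~\cite{bjx}. These works concern positive definiteness and Fourier series, rather than cuts.

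The point process is the lattice version, due to Gaudin~\cite{g73}, of Dyson's circular orthogonal ensemble. Its analysis by Pfaffians is standard~\cite{m04}, and the limit $1-\frac2\pi\Si(t)$ of $\kappa_\alpha(\lfloor t/\alpha\rfloor)$ as $\alpha\to0$ is, up to normalization, an entry of the classical $\beta=1$ correlation kernel. Parities of point counts are used as spins in~\cite{tz11}. We claim no novelty for that method. What is new is the match between these parities and the Manhattan plane, and its consequences.

Deciding which kernels are correlations of $\pm1$ valued fields is a problem going back to McMillan~\cite{m55}. Emery, Lantu\'ejoul, Mery and Maleki~\cite{elmm} give a recent account, with general characterizations and many examples. Those characterizations quantify over all Gaussian mixtures or all valid inequalities, and leave Question~\ref{q} open. The case $j=1$ of our Lemma~\ref{lem:corner} is the familiar fact in that literature that such a correlation, unless constant, cannot be flat at the origin.

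\subsection{Metric Transforms and Kernels}

Eq.~\eqref{eq:warm} can be applied to each of $d$ pairs of coordinates at once, which proves Theorem~\ref{thm:kernel} on the lattice. Positive definite functions on the plane are automatically continuous away from $0$, so the result extends to $\R^d$. Theorem~\ref{thm:main} follows by taking $k=e^{-\lambda f}$ with $\lambda\to0$.

\subsection{Lower Bounds}

The alternating sum of an indicator function over the corners of a box is a bounded integer, and it is additive under subdivision. If $f^{(d)}(0)=0$, the total weight of cuts with a nonzero sum on a tiny box is much smaller than the volume of the box. Additivity then forces $f^{(d)}$ to vanish near $0$. Squared Euclidean embeddings face no such constraint.

\subsection{Small Cubes}

Taylor's formula writes $f(\|x-y\|_1)$ as an integral over arrangements of at most two hyperplanes per direction. Removing a hyperplane from an arrangement gains a factor $\epsilon$, so terms that ignore a hyperplane act as small errors. Up to such terms, we show that most arrangements can be given either sign using cuts. The exceptions involve only the first $d$ derivatives of $f$.

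\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{app:pre} collects notation and standard facts. Section~\ref{app:double} derives Theorems~\ref{thm:main} and~\ref{thm:kernel} from Lemma~\ref{lem:key}. Sections~\ref{app:lower} and~\ref{app:local} prove Theorems~\ref{thm:lower} and~\ref{thm:local}. Section~\ref{app:key} proves Lemma~\ref{lem:key}.

\section{Preliminaries}\label{app:pre}

\subsection{Notations}

Let $[n]=\{1,\dots,n\}$ and $\Delta_hf(t)=f(t+h)-f(t)$. For a vector $m$ of nonnegative integers, $|m|$ is the sum of its entries. For a finite set $S$, let $V(S)$ be the space of symmetric real functions on $S\times S$ that vanish on the diagonal. Let $\CUT(S)\subseteq V(S)$ be the cone generated by the cuts. For finite $S\subset\R^d$, let $P(S)$ be the convex hull of the matrices $(\sigma(x)\sigma(y))_{x,y\in S}$ over checkerboards $\sigma$. Both $\CUT(S)$ and $P(S)$ are finitely generated, hence closed.

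For a box $B=\prod_{l=1}^j[z_l,z_l+h_l]$ and $b\in\{0,1\}^j$, let $v_B$ take the value $(-1)^{|b|}$ at the corner $(z_l+b_lh_l)_l$, and let it vanish off the corners. Its values sum to zero. If $B$ is divided by a grid into boxes $B'$, then $v_B=\sum_{B'}v_{B'}$.

\subsection{Useful Tools}

\begin{fact}[\cite{s38,dl}]\label{fact:std}
Let $\rho\in V(S)$.
\begin{enumerate}
\item $\rho$ is a Manhattan distance if and only if $\rho\in\CUT(S)$.
\item $\rho$ is squared Euclidean if and only if $\sum_{x,y}v(x)v(y)\rho(x,y)\le0$ whenever $\sum_xv(x)=0$. In that case $(e^{-\lambda\rho(x,y)})_{x,y}$ is positive semidefinite for all $\lambda>0$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:int}
The equilateral distance $\mathbf 1[x\ne y]$ is an interior point of $\CUT(S)$ in $V(S)$.
\end{fact}
\begin{proof}
It is twice the average of all cuts, so it suffices that cuts span $V(S)$. Add the cuts that split off $\{x\}$ and $\{y\}$, and subtract the one that splits off $\{x,y\}$. The result is twice the indicator of the pair $\{x,y\}$.
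\end{proof}

\begin{fact}[Sum of minors~\cite{db55,st90}]\label{fact:pf}
Let $N\le L$ with $N$ even, let $u(1),\dots,u(L)\in\mathbb C^N$, and write $u\wedge v=uv^\top-vu^\top$. Then
\[
\sum_{1\le x_1<\dots<x_N\le L}\det[u(x_1),\dots,u(x_N)]=\Pf\Big(\sum_{x<y}u(x)\wedge u(y)\Big).
\]
\end{fact}

\section{Doubling the Dimension}\label{app:double}

We first work on the lattice, then prove continuity, and finally pass to $\R^d$.

\subsection{Kernels on the Lattice}

For $m\ge0$, let $R_m(\alpha)=\sum e^{i(a+b)\alpha}$, summed over $(a,b)\in\Z^2$ with $|a|+|b|=m$.

\begin{lemma}[Biorthogonality]\label{lem:bi}
For all integers $m,n\ge0$,
\[
\int_0^\pi\kappa_\alpha(n)R_m(\alpha)\frac{\sin\alpha}{2}\d\alpha=\mathbf 1[m=n].
\]
\end{lemma}
\begin{proof}
Let $m\ge1$. The sum $a+b$ takes each of the values $\pm m$ exactly $m+1$ times, and each of $-m+2,-m+4,\dots,m-2$ twice. Hence
\[
R_m(\alpha)=2(m+1)\cos m\alpha+\frac{2\sin(m-1)\alpha}{\sin\alpha}=2m\cos m\alpha+2\sin m\alpha\cot\alpha .
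\]
So $\frac12R_m(\alpha)\sin\alpha$ is the derivative of $\sin\alpha\sin m\alpha$. After integration by parts, the integral becomes $\frac2\pi\int_0^\pi\sin n\alpha\sin m\alpha\d\alpha=\mathbf 1[m=n]$.

For $m=0$, exchanging the two integrals gives $1-\frac1\pi\int_0^\pi\sin n\phi\cot(\phi/2)\d\phi$. This is $1$ for $n=0$. It is $0$ for $n\ge1$, since then $\sin n\phi\cot(\phi/2)=1+2\sum_{j=1}^{n-1}\cos j\phi+\cos n\phi$.
\end{proof}

\begin{lemma}\label{lem:lattice}
Let $k$ be positive definite on $\Z^{2d}$ with $k(0)=1$. For each finite $S\subset\Z^d$, the matrix $(k(\|x-y\|_1))_{x,y\in S}$ lies in $P(S)$.
\end{lemma}
\begin{proof}
For $0<q<1$, the function $q^n$ is positive definite on $\Z^{2d}$, as its Fourier series is a product of Poisson kernels. So is $q^nk(n)$, by the Schur product theorem. Since $|k|\le1$ on the integers and $P(S)$ is closed, letting $q\to1$ shows that we may assume $|k(n)|\le q^n$.

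A summable positive definite function has a nonnegative Fourier series. Evaluate that series at $(\alpha,\alpha)$, where $\alpha\in(0,\pi)^d$:
\[
0\le\Lambda(\alpha):=\sum_{a,b\in\Z^d}k(\|a\|_1+\|b\|_1)e^{i\langle\alpha,a+b\rangle}
=\sum_{m\in\Z_{\ge0}^d}k(|m|)\prod_{j=1}^dR_{m_j}(\alpha_j).
\]
The series converges uniformly. Let $\nu$ be the measure on $(0,\pi)^d$ with density $\Lambda(\alpha)\prod_j\frac12\sin\alpha_j$. Applying Lemma~\ref{lem:bi} in each coordinate gives
\[
k(n_1+\dots+n_d)=\int\prod_{j=1}^d\kappa_{\alpha_j}(n_j)\d\nu(\alpha)\qquad\text{for all }n\in\Z_{\ge0}^d .
\]
The case $n=0$ shows that $\nu$ is a probability measure.

For fixed $\alpha$, take independent $\sigma_1,\dots,\sigma_d$ from Lemma~\ref{lem:key}, where $\sigma_j$ has parameter $\alpha_j$ and is defined on the $j$-th projection of $S$. Their product is a checkerboard with correlations $\prod_j\kappa_{\alpha_j}(|x_j-y_j|)$. This matrix lies in $P(S)$, and so does its average under $\nu$.
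\end{proof}

\subsection{Continuity Is Automatic}

The next proof uses the stability of Hilbert space in the sense of Krivine and Maurey~\cite{km81}.

\begin{lemma}\label{lem:cont}
If $k$ is positive definite on $\ell_1^2$, then $k$ is continuous on $(0,\infty)$.
\end{lemma}
\begin{proof}
The planes $\ell_1^2$ and $\ell_\infty^2$ are isometric. So there are vectors $F(x)$ in a Hilbert space, all of the same norm, with $\langle F(x),F(y)\rangle=k(\|x-y\|_\infty)$ for $x,y\in\R^2$. Given sequences $(x_i)$ and $(y_j)$, pass to subsequences along which $F(x_i)$ and $F(y_j)$ converge weakly. Then
\begin{equation}\label{eq:stable}
\lim_i\lim_jk(\|x_i-y_j\|_\infty)=\lim_j\lim_ik(\|x_i-y_j\|_\infty).
\end{equation}

Fix $t>0$. Let $s_i$ and $s_j'$ tend to $t$ strictly monotonically from the same side, with $k(s_i)$ and $k(s'_j)$ convergent. The points $x_i=(s_i,0)$ and $y_j=(0,s_j')$ have distance $\max(s_i,s'_j)$. The two sides of Eq.~\eqref{eq:stable} are then $\lim k(s_i)$ and $\lim k(s_j')$, in some order. Since $k$ is bounded, the one-sided limits $k(t+)$ and $k(t-)$ exist.

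Now take $y_j=(0,-1/j)$. With $x_i=(0,t-1/i)$, Eq.~\eqref{eq:stable} reads $k(t-)=k(t+)$. With $x_i=(t,t-1/i)$, it reads $k(t)=k(t+)$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
For an integer $M\ge1$, the function $n\mapsto k(n/M)$ is positive definite on $\Z^{2d}$. Apply Lemma~\ref{lem:lattice} to the image of $S$ under the coordinatewise map $x\mapsto\lfloor Mx\rfloor$. Composing a checkerboard with this map gives a checkerboard, so
\[
\Big(k\big(\|\lfloor Mx\rfloor-\lfloor My\rfloor\|_1/M\big)\Big)_{x,y\in S}\in P(S).
\]
The diagonal entries equal $1$. By Lemma~\ref{lem:cont}, the others tend to $k(\|x-y\|_1)$ as $M\to\infty$. The claim follows because $P(S)$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a finite $S\subset\R^d$ and $\lambda>0$. By Fact~\ref{fact:std}, $e^{-\lambda f}$ is positive definite on $\ell_1^{2d}$. Theorem~\ref{thm:kernel} gives a random checkerboard $\sigma$ with
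\[
\frac{1-e^{-\lambda f(\|x-y\|_1)}}{\lambda}=\frac2\lambda\,\E[\delta_\sigma(x,y)]\qquad\text{for all }x,y\in S.
\]
The cuts of checkerboards on $S$ are finitely many, so they generate a closed cone. Let $\lambda\to0$. For the lattice statement, use Lemma~\ref{lem:lattice} in place of Theorem~\ref{thm:kernel}.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We give two necessary conditions, followed by functions that violate them.

\subsection{Two Obstructions}

\begin{lemma}[Counting corners]\label{lem:corner}
Let $j\ge1$. Suppose $f$ is $C^j$ near $0$ and transforms $[0,\epsilon]^j$ to Manhattan. Then $(-1)^{j-1}f^{(j)}(0)\ge0$. If equality holds, then $f^{(j)}$ vanishes near $0$.
\end{lemma}
\begin{proof}
Shrink $\epsilon$ so that $f$ is $C^j$ on $[0,j\epsilon]$. For $h\in(0,\epsilon]^j$, put $Q(h)=(-1)^{j-1}\Delta_{h_1}\cdots\Delta_{h_j}f(0)$. For a box $B$ with side lengths $h$, the hyperrectangle computation of~\cite{acm} is
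\[
\sum_{x,y}v_B(x)v_B(y)f(\|x-y\|_1)=2^j\sum_{b\in\{0,1\}^j}(-1)^{|b|}f(\langle b,h\rangle)=-2^jQ(h).
\]
For a cut $\delta_\sigma$, the same quadratic form equals $-2c_B(\sigma)^2$, where $c_B(\sigma)=\frac12\langle v_B,\sigma\rangle$. This is half a sum of $2^j$ signs, so it is an integer of absolute value at most $2^{j-1}$.

Divide $B=\prod_l[0,h_l]$ into $n^j$ equal boxes $B'$. Additivity and integrality give
\[
c_B(\sigma)^2\le2^{j-1}|c_B(\sigma)|\le2^{j-1}\sum_{B'}|c_{B'}(\sigma)|\le2^{j-1}\sum_{B'}c_{B'}(\sigma)^2 .
\]
On the vertices of the subdivision, $f(\|x-y\|_1)$ is a nonnegative combination of cuts. Summing over that combination yields $0\le Q(h)\le2^{j-1}n^jQ(h/n)$. As $n\to\infty$, we obtain
\[
0\le Q(h)\le2^{j-1}h_1\cdots h_j\cdot(-1)^{j-1}f^{(j)}(0).
\]
This proves the inequality. If $f^{(j)}(0)=0$, then $Q$ is identically zero. Differentiating once in each $h_l$ gives $f^{(j)}(h_1+\dots+h_j)=0$.
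\end{proof}

\begin{lemma}\label{lem:chk}
If $f$ is $C^{2d}$ near $0$ and transforms $[0,\epsilon]^d$ to Manhattan by checkerboards, then $f^{(2d)}(0)\le0$.
\end{lemma}
\begin{proof}
For small $h$, let $B=[0,h]^d$ and $B'=[h,2h]^d$. Define $J(\rho)=(-1)^d\sum_{x,y}v_B(x)v_{B'}(y)\rho(x,y)$. The corners of $B$ and $B'$ indexed by $b$ and $b'$ are at distance $h(d-|b|+|b'|)$. Hence $J$ takes the value $\Delta_h^{2d}f(0)$ on $f(\|x-y\|_1)$. For a checkerboard $\sigma$,
\[
J(\delta_\sigma)=-\frac12\prod_{j=1}^d\big(\sigma_j(0)-\sigma_j(h)\big)\big(\sigma_j(2h)-\sigma_j(h)\big)\le0,
\]
since the factor for each $j$ is $0$ or $4$. Thus $\Delta_h^{2d}f(0)\le0$. Divide by $h^{2d}$ and let $h\to0$.
\end{proof}

\subsection{The Examples}

Let $\omega_1(t)=\cos t$. For $D\ge2$, let
\[
\omega_D(t)=C_D\int_{-\pi/2}^{\pi/2}\exp(-te^{i\theta})\cos^{D-2}\theta\d\theta,
\]
with $C_D>0$ chosen so that $\omega_D(0)=1$. These functions are entire, and they are real and bounded by $1$ for $t\ge0$.

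\begin{lemma}\label{lem:omega}
The function $\omega_D$ is positive definite on $\ell_1^D$. The numbers $a_j=(-1)^j\omega_D^{(j)}(0)$ satisfy $a_j>0$ for $j<D$, $a_D=0$, and $a_{D+1}<0$.
\end{lemma}
\begin{proof}
The case $D=1$ is immediate, so let $D\ge2$. For $\operatorname{Re}z>0$ we have $e^{-z|s|}=\frac1\pi\int_\R\frac{z\,e^{i\xi s}}{z^2+\xi^2}\d\xi$. With $z=e^{i\theta}$, $r=\tan\theta$ and $\tau(\xi)=\frac{1-\xi^2}{1+\xi^2}$,
\[
\frac z{z^2+\xi^2}=\frac1{(1+\xi^2)(1+i\tau(\xi)r)\cos\theta}.
\]
Since $\mathrm dr=\cos^{-2}\theta\d\theta$, for $x\in\R^D$ we get
\[
\omega_D(\|x\|_1)=C_D\int_{\R^D}e^{i\langle\xi,x\rangle}\Bigg[\int_\R\prod_{j=1}^D\frac1{1+i\tau(\xi_j)r}\d r\Bigg]\prod_{j=1}^D\frac{\mathrm d\xi_j}{\pi(1+\xi_j^2)} .
\]
To justify the exchange of integrals, substitute $\xi_j=\tan(\phi/2)$. The absolute value then integrates, in each $\xi_j$, to
\[
\frac1{2\pi}\int_{-\pi}^\pi\frac{\mathrm d\phi}{|1+ir\cos\phi|}=O\Big(\frac{\log(2+|r|)}{1+|r|}\Big),
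\]
and the $D$-th power of this is integrable in $r$.

The product inside the bracket is the characteristic function of $-\sum_j\tau(\xi_j)Z_j$, where the $Z_j$ are independent standard exponential variables. It is integrable when all $\tau(\xi_j)\ne0$. By Fourier inversion, the bracket is then $2\pi$ times the value at $0$ of a continuous probability density, so it is nonnegative. This proves positive definiteness.

Next, $a_j=C_D\int e^{ij\theta}\cos^{D-2}\theta\d\theta$, so $a_0,a_1>0$. The derivative of $e^{i(j+1)\theta}\cos^{D-1}\theta$ integrates to zero over $[-\pi/2,\pi/2]$, which gives
\[
(D+j)\,a_{j+2}=(D-2-j)\,a_j .
\]
The stated signs follow.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f_D=1-\omega_D$. By Lemma~\ref{lem:omega} and Fact~\ref{fact:std}, it transforms $\ell_1^D$ to squared Euclidean. Also $(-1)^{j-1}f_D^{(j)}(0)=a_j$ for $j\ge1$. Thus $f_d^{(d)}(0)=0$ and $f_d^{(d+1)}(0)\ne0$, so Lemma~\ref{lem:corner} gives the first claim. Likewise $f_{2d-1}^{(2d)}(0)>0$, so Lemma~\ref{lem:chk} gives the second.
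\end{proof}

\section{Transforming Small Cubes}\label{app:local}

We expand $f(\|x-y\|_1)$ over hyperplane arrangements, find a correction for each arrangement, and then add up the results.

\subsection{Expanding over Walls}

A \emph{pattern} is a nonzero $m\in\{0,1,2\}^d$. Its \emph{walls} are the pairs $(j,l)$ with $1\le l\le m_j$. A \emph{placement} $w$ assigns a position $w_{j,l}\in(0,\epsilon)$ to each wall, with $w_{j,1}<w_{j,2}$ when $m_j=2$. Let $\Omega_m$ be the set of placements, with Lebesgue measure, and put
\[
\operatorname{gap}(w)=\sum_{j:\,m_j=2}(w_{j,2}-w_{j,1})\le d\epsilon .
\]

Let $G_m$ be the set of sign vectors $u$, indexed by the walls, with $u_{j,1}\ge u_{j,2}$ when $m_j=2$. A placement defines a map $\pi_w:[0,\epsilon]^d\to G_m$, whose $(j,l)$ entry is $+1$ exactly when $x_j>w_{j,l}$. For a wall $a$, let $\delta_a(u,v)=\mathbf 1[u_a\ne v_a]$. Let $E_m=\prod_a\delta_a\in V(G_m)$, the product being over all walls.

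For a bounded measurable map $w\mapsto g_w$ from $\Omega_m$ to $V(G_m)$, define
\[
T_m[g](x,y)=\int_{\Omega_m}g_w(\pi_wx,\pi_wy)\d w .
\]
Cuts pull back to cuts under $\pi_w$. So if every $g_w$ lies in $\CUT(G_m)$, then $T_m[g]$ lies in $\CUT(S)$ for each finite $S\subset[0,\epsilon]^d$.

\begin{lemma}[Taylor expansion]\label{lem:taylor}
If $f$ is $C^{2d}$ on $[0,d\epsilon]$, then for $x,y\in[0,\epsilon]^d$,
\[
f(\|x-y\|_1)=\sum_mT_m\big[f^{(|m|)}(\operatorname{gap}(w))\,E_m\big](x,y).
\]
\end{lemma}
\begin{proof}
For an interval $I$ of length $t$, Taylor's formula can be written as
\[
g(t)=g(0)+\int_Ig'(0)\d w_1+\iint_{w_1<w_2\text{ in }I}g''(w_2-w_1)\d w_1\d w_2 .
\]
Apply this in each variable of $f(t_1+\dots+t_d)$, using the interval between $x_j$ and $y_j$ for the $j$-th variable. The factor $E_m(\pi_wx,\pi_wy)$ is the indicator that every wall lies in its interval. The term with no walls is $f(0)=0$.
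\end{proof}

Say that $g\in V(G_m)$ \emph{ignores} the wall $a$ if $g(u,v)$ is determined by the entries of $u$ and $v$ at the other walls. Let $W_m$ be the span of the elements that ignore some wall. Note that $W_m=\{0\}$ if $|m|=1$.

\begin{lemma}[Removing a wall]\label{lem:remove}
Fix $z\in W_m$. Then $T_m[z]$ is a sum of terms $T_{m'}[g]$, at most one per wall, with $|m'|=|m|-1$ and $\sup_w\|g_w\|=O(\epsilon)$. The implied constant depends only on $z$.
\end{lemma}
\begin{proof}
By linearity, assume $z$ ignores the wall $a$. Delete $a$ to get a pattern $m'$, renumbering its parallel wall if necessary. Then $z$ descends to an element $z'\in V(G_{m'})$. Integrating first over the position of $a$ gives $T_m[z]=T_{m'}[\ell(w')z']$. Here $\ell(w')\le\epsilon$ is the length of the interval of positions allowed for $a$, given the placement $w'$ of the other walls.
\end{proof}

\subsection{Correcting the Sign}

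Call a pattern \emph{basic} if $m\in\{0,1\}^d$ or $|m|=2$. Since $d\ge2$, basic patterns have $|m|\le d$.

\begin{lemma}\label{lem:sign}
For each pattern $m$ there is $z_m\in W_m$ such that:
\begin{enumerate}
\item if $m$ is basic, then $z_m+(-1)^{|m|-1}E_m$ is an interior point of $\CUT(G_m)$;
\item if $m$ is not basic, then $z_m$ itself is an interior point of $\CUT(G_m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\equiv$ for equality modulo $W_m$. The equilateral distance on $G_m$ is $\rho_0=1-\prod_a(1-\delta_a)$, and it is interior by Fact~\ref{fact:int}. Expanding the product gives $\rho_0\equiv(-1)^{|m|-1}E_m$. This proves the first claim.

If $m$ is not basic, it has two parallel walls $a=(j,1)$ and $b=(j,2)$, and at least one other wall. Let $\psi(u)=\prod_{c\ne a,b}u_c$. Let $\mu(u)=(u_a-u_b)/2$, the indicator of the slab between $a$ and $b$. Define two $\pm1$ valued functions by
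\[
\sigma_\pm(u)=\frac{u_a+u_b}2\,\psi(u)\pm\mu(u).
\]
They equal $-\psi$ on one side of the slab, $\psi$ on the other side, and a constant inside. Let $\rho_1$ be the average of their two cuts. Then
\[
\rho_1(u,v)=\begin{cases}
\delta_\psi(u,v)&\text{if $u,v$ are outside the slab and on the same side,}\\
1-\delta_\psi(u,v)&\text{if they are on opposite sides,}\\
1/2&\text{if exactly one is in the slab,}\\
0&\text{if both are in the slab.}
\end{cases}
\]
Checking these four cases shows that
\begin{align*}
\rho_1&=\delta_\psi\cdot\big(1-\delta_a-\delta_b-\mu(u)\mu(v)\big)+\tfrac12(\delta_a+\delta_b),\\
\mu(u)\mu(v)&=\delta_a\delta_b-\tfrac12(\delta_a+\delta_b)+\tfrac14(u_a+v_a)-\tfrac14(u_b+v_b).
\end{align*}
Substitute the second line into the first. Every term other than $-\delta_\psi\delta_a\delta_b$ lies in $V(G_m)$ and ignores $a$ or $b$. Using $1-2\delta_\psi=\prod_{c\ne a,b}(1-2\delta_c)$, we conclude that
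\[
\rho_1\equiv-\delta_\psi\delta_a\delta_b\equiv(-1)^{|m|}\,2^{|m|-3}E_m .
\]
Hence $z_m=\rho_0+2^{3-|m|}\rho_1$ lies in $W_m$. It is the sum of an interior point and a point of the cone, so it is interior.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{Condition 1 implies condition 2.} Apply Lemma~\ref{lem:corner} to faces of the cube of dimensions $j=1,\dots,d$. If all the inequalities are strict, take $p=d$. Otherwise let $p+1$ be the first index with equality. Then $f^{(p+1)}$ vanishes near $0$.

\textbf{Condition 2 implies condition 1.} If $p=d$, let $\mathcal M$ be the set of all patterns. Otherwise let $\mathcal M$ be the set of patterns with $|m|\le p$. For small $\epsilon$, only patterns in $\mathcal M$ contribute to Lemma~\ref{lem:taylor}. For each $m\in\mathcal M$, choose $c_m>0$, independent of $\epsilon$, such that
\[
y_m:=f^{(|m|)}(0)E_m+c_mz_m
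\]
is an interior point of $\CUT(G_m)$. This is possible by Lemma~\ref{lem:sign}. For basic $m$ we have $|m|\le p$, and we take $c_m=(-1)^{|m|-1}f^{(|m|)}(0)$. For other $m$, any large enough $c_m$ works.

By Lemma~\ref{lem:remove}, we can write $\sum_{m\in\mathcal M}c_mT_m[z_m]=\sum_{m\in\mathcal M}T_m[r_m]$ with $\sup_w\|r_{m,w}\|=O(\epsilon)$. Add the left side to the expansion in Lemma~\ref{lem:taylor} and subtract the right side:
\[
f(\|x-y\|_1)=\sum_{m\in\mathcal M}T_m\Big[y_m+\big(f^{(|m|)}(\operatorname{gap}(w))-f^{(|m|)}(0)\big)E_m-r_{m,w}\Big](x,y).
\]
As $\epsilon\to0$, each bracket tends to $y_m$ uniformly in $w$. So for small $\epsilon$, every bracket lies in $\CUT(G_m)$ for every $w$. For this $\epsilon$, the sum lies in $\CUT(S)$ for all finite $S\subset[0,\epsilon]^d$.

\textbf{One extra dimension implies condition 2.} Suppose $f$ transforms $[0,\epsilon']^{d+1}$ to squared Euclidean. Fix $1\le j\le d$ and $0<t<\min(\epsilon',\eta)$, and let $h$ be small. Apply Fact~\ref{fact:std} to the two vectors $v_{[0,h]^j}\otimes(1,\pm1)$ on the corners of $[0,h]^j\times[0,t]$. This gives
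\[
(-1)^{j-1}\big(\Delta_h^jf(0)\pm\Delta_h^jf(t)\big)\ge0 .
\]
Dividing by $h^j$ and letting $h\to0$ yields $|f^{(j)}(t)|\le(-1)^{j-1}f^{(j)}(0)$. So either the right side is positive, or $f^{(j)}$ vanishes near $0$. Choose $p$ as in the first part.
\end{proof}

\section{Cuts from the Circular Orthogonal Ensemble}\label{app:key}

We compute the mean parity of an arc exactly on a finite cycle, and obtain Lemma~\ref{lem:key} as a limit.

\subsection{The Parity of an Arc}

Let $2\le N<L$ with $N$ even. Choose $X=\{x_1<\dots<x_N\}\subset[L]$ with probability proportional to
\[
\operatorname{wt}(X)=\prod_{j<l}\sin\frac{\pi(x_l-x_j)}L>0 .
\]
Each factor is half the distance between two $L$-th roots of unity. So the law of $X$ is invariant under cyclic shifts. Let $\Phi=\{\pm\pi/L,\pm3\pi/L,\dots,\pm(N-1)\pi/L\}$.

\begin{lemma}\label{lem:parity}
For $0\le n\le L$,
\[
\E\,(-1)^{|X\cap[n]|}=1-\frac4L\sum_{\phi\in\Phi,\ \phi>0}\frac{\sin n\phi}{\sin\phi}.
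\]
\end{lemma}
\begin{proof}
Define $u(x)\in\mathbb C^\Phi$ by $u_\phi(x)=e^{i\phi(x-1/2)}$, with $\Phi$ in increasing order. The Vandermonde formula gives
\[
\det[u(x_1),\dots,u(x_N)]=(2i)^{\binom N2}\operatorname{wt}(X).
\]
Put
\[
A=\sum_{1\le x<y\le L}u(x)\wedge u(y),\qquad p=\sum_{x\in[n]}u(x),\qquad s=\sum_{x\in[L]}u(x).
\]
Negating $u(x)$ for $x\le n$ multiplies the determinant by $(-1)^{|X\cap[n]|}$. It replaces $A$ by $A-2p\wedge(s-p)=A-2p\wedge s$. By Fact~\ref{fact:pf},
\begin{equation}\label{eq:ratio}
\E\,(-1)^{|X\cap[n]|}=\frac{\Pf(A-2p\wedge s)}{\Pf(A)}.
\end{equation}

We first compute $A$. Since $u_\phi(y+L)=-u_\phi(y)$,
\[
\sum_{y\in[L]}\operatorname{sgn}(y-x)u_\phi(y)=\sum_{y=x+1}^{x+L-1}u_\phi(y)=\frac{1+e^{i\phi}}{1-e^{i\phi}}\,u_\phi(x)=i\cot(\phi/2)\,u_\phi(x).
\]
Also $\sum_{x\in[L]}u_\psi(x)u_\phi(x)=L\cdot\mathbf 1[\psi=-\phi]$, because $\psi+\phi$ is a multiple of $2\pi/L$ in $(-2\pi,2\pi)$. Hence the only nonzero entries of $A$ are
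\[
A_{-\phi,\phi}=iL\cot(\phi/2),\qquad\phi\in\Phi .
\]

Next, summing geometric series gives $p_\phi=\frac{e^{in\phi}-1}{2i\sin(\phi/2)}$ and $s_\phi=\frac i{\sin(\phi/2)}$. Since $s_{-\phi}=-s_\phi$,
\[
(p\wedge s)_{-\phi,\phi}=s_\phi(p_{-\phi}+p_\phi)=\frac{i\sin n\phi}{\sin^2(\phi/2)} .
\]

The two-form $p\wedge s$ has exterior square zero, so $\Pf(A+t\,p\wedge s)$ is affine in $t$. Expand the Pfaffian as a sum over perfect matchings of $\Phi$. A term linear in $t$ takes all but one of its pairs from $A$. Those pairs have the form $\{-\phi,\phi\}$, and so the remaining pair does too. The ratio in Eq.~\eqref{eq:ratio} therefore equals
\[
1-2\sum_{\phi>0}\frac{(p\wedge s)_{-\phi,\phi}}{A_{-\phi,\phi}}
=1-\frac2L\sum_{\phi>0}\frac{\sin n\phi}{\sin(\phi/2)\cos(\phi/2)},
\]
which is the stated formula.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
After a translation, $S\subseteq[L]$ for all large $L$. Let $\sigma(x)=(-1)^{|X\cap[x]|}$. For $x<y$, the product $\sigma(x)\sigma(y)$ is $(-1)^{|X\cap\{x+1,\dots,y\}|}$. By shift invariance, its mean is given by Lemma~\ref{lem:parity} with $n=y-x$.

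Let $L\to\infty$, choosing even $N$ with $\pi N/L\to\alpha$. The positive elements of $\Phi$ are the midpoints of a partition of $[0,\pi N/L]$ into intervals of length $2\pi/L$. Since $\sin n\phi/\sin\phi$ is continuous on $[0,\pi]$, the mean converges to $\kappa_\alpha(n)$. The correlation matrices lie in the closed polytope $P(S)$, so their limit $(\kappa_\alpha(|x-y|))_{x,y\in S}$ does as well.
\end{proof}

\end{document}
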